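# Exploration without frozen bids in keyword auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh, Roychowdhury, Bradonjić and Rezaei explore deterministically by rotating the top $n$ advertisers through the top $L$ slots. The truthful version of their auction relies on bids staying frozen for the whole rotation. We ask whether the same slot frequencies can be delivered by deterministic steps that are each truthful, so that rebidding between steps gains nothing.

If each step names its explored advertisers using only the set of the top $n$ bidders, this is possible exactly when $L\le2$. The solution for $L=2$ uses the parity of the ranking.

We also settle, with no restriction on the monotone rules used as steps, when every order-preserving rank-based schedule can be delivered in this way. It can if and only if there is one slot or there are at most three bidders. Schedules that only exchange neighbours can always be delivered, while moving ads by two places can already be impossible.

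Two relaxations always succeed. With separable click-through rates and known position effects, the effective click-through rates of the rotation can be matched exactly for every $L$. Without this knowledge, any order-preserving schedule can be matched up to a total error of $\sqrt k$ in the occupancy of the top $k$ slots.

## 1 Introduction

### 1.1 Background

A keyword auction ranks advertisers by bid times quality score and fills its slots in that order. Low-ranked ads receive few clicks, so little is learned about them.

The mechanism **Exp-GSP** of Singh et al. [18] addresses this with a phase of $n$ steps. A window of $L$ consecutive ranks slides cyclically over the top $n$ ranks. The bidders in the window take the top $L$ slots, and the others follow in rank order. Averaged over the phase, a higher rank still receives better slots. Hence the phase behaves like one position auction, and the laddered prices of [2] make it truthful. That version is called **Exp-Laddered**.

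### 1.2 The need for truthfulness in every step

This analysis gives each advertiser one bid per phase. In practice bids can be revised at any time, and a deterministic rotation is predictable. In step $s\ge2$ the best slot goes to rank $s$. The top bidder can therefore lower her bid to rank $s$ for that step and take the best slot, at no higher price per click.

No change of the prices within that step can help, because its allocation is not monotone. The auctioneer, however, has no stake in these particular steps. For fixed bids, the exposure of each ad, the efficiency and the truthful revenue depend only on how often each rank occupies each slot. So we ask:

> Can the same frequencies be produced by deterministic steps, each of which is a truthful auction?

Such an allocation would work for all click-through rates (CTRs) at once. This matters because it has to be chosen before they are learned.

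### 1.3 Results in this paper and related work

If the steps are read as a lottery, we are asking whether a rank-based auction that is truthful in expectation is universally truthful. The two notions agree for digital goods [15]. They differ for a single item with correlated values [5, 10], and in computational power for multi-unit auctions [9]. Those separations do not concern allocations whose frequencies depend on ranks alone. General forms of the decomposition problem appear in [11, 17].

For rank-based position auctions, the closest results realize a vector of effective CTRs by pooling ranks, once the position effects are given [6, 7]; see also [14]. They do not control which slots are used. Wortman et al. [19] preserve equilibria under randomized exploration. Jeunen et al. [12] perturb scores, which keeps every realization monotone but makes the frequencies depend on the sizes of the bids. To our knowledge, it was not known whether prescribed rank-to-slot frequencies can be decomposed into monotone rules.

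We borrow two ideas. The link between truthful auctions and hat guessing is from [1]. The parity invariant of Lemma 6 comes from a folklore puzzle, in which players who see only the others' numbers must choose hats of alternating colours.

The results are organized as follows.

1. Sections 2 and 3 give the model and the constraints on a single step.
2. Section 4 determines the numbers of bidders and slots for which every order-preserving schedule decomposes. The smallest counterexample has four bidders and two slots.
3. Section 5 decomposes the rotation of [18] for $L\le2$. For $L\ge3$, it shows that any decomposition must, in every step, let bids within the top $n$ change who is explored.
4. Section 6 treats known position effects and approximate frequencies.

## 2 Schedules and their implementations

**Notation:** There are $N$ bidders, named $1,\dots,N$, and $K\le N$ slots. An ad that is not shown is said to be in slot $K+1$. Bidder $i$ has CTRs $c_{i,1}>\dots>c_{i,K}>0$ and score $q_ib_i$, where $b_i$ is her bid and $q_i>0$ is fixed during the phase. Rank 1 has the highest score, and ties are broken by name.

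**Rules:** A *rule* maps the current scores to an assignment of all $K$ slots to distinct bidders. It is *monotone* if raising a bidder's score never gives her a worse slot.

A rule can be priced truthfully if and only if it is monotone [3, 16]. If $x(b)$ is a bidder's CTR at bid $b$, her normalized expected payment is $bx(b)-\int_0^b x$. As in [18], these prices use the CTRs.

**Schedules:** A *schedule* is a nonnegative $N\times K$ matrix $D$ with column sums 1 and row sums at most 1. The entry $D_{m,j}$ is the share of impressions in which rank $m$ has slot $j$. Put
$$C_{m,k}=\sum_{j\le k}D_{m,j}.$$
The schedule is *order-preserving* if $C_{m,k}$ is nonincreasing in $m$ for every $k$. This says exactly that, with frozen bids, it can be priced truthfully whatever the CTRs are.

**Definition 1.** An *implementation* of $D$ is a finite list of monotone rules, called *steps*, with positive weights summing to 1. At every profile of distinct scores, the steps that give rank $m$ slot $j$ must have total weight $D_{m,j}$. A schedule with an implementation is *stepwise truthful*.

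Each step is run on its share of the impressions and priced separately. Truthful bidding is then optimal against any fixed sequence of rival bids, even if the order of the steps is public. The payment formula is linear in the allocation, so fixed bids give the same revenue as the frozen-bid auction.

**The rotation:** As in [18], let $L\ge1$ and $2L+1\le n\le\min\{N,K+1\}$. Let $F$ be the set of the top $n$ bidders. In step $s=1,\dots,n$, ranks $s,\dots,s+L-1$, taken modulo $n$, get slots $1,\dots,L$. We call these bidders the *explorers*. Everyone else follows in rank order. Write $R(n,L)$ for the resulting schedule.

**Lemma 2.** *In $R(n,L)$, for $m\le n$, we have $C_{m,k}=k/n$ when $k\le L$. For $L<L+t\le\min\{n,K\}$,*
$$
C_{m,L+t}=\begin{cases}1,& m\le t,\\ (L+t)/n,& t<m\le t+L,\\ L/n,& m>t+L.\end{cases}\tag{1}
$$
*Equivalently, the slot of rank $m$ is distributed as the value at $m$ of a function chosen uniformly from the $L$ constants $1,\dots,L$ and the $n-L$ functions*
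$$\mu_c(m)=L+\operatorname{median}(m-L,\,c,\,m),\qquad c=1,\dots,n-L.$$

The proofs of this lemma and of Theorems 7–10 are in the Appendix.

## 3 Incentive properties of a single step

A step may use the names of the bidders and the sizes of their scores. The sizes turn out to be of no help.

**Lemma 3.** *For any implementation, there is an infinite set of scores on which every step, at distinct scores, depends only on the ranking. The resulting ranking-only rules are monotone and implement the same schedule.*

*Proof.* Colour each $N$-set of positive integers by the outcomes of all steps on its $N!$ assignments to the bidders, indexed by ranking. Ramsey's theorem gives an infinite set whose $N$-subsets all have one colour.

To check monotonicity for one bidder, take $2N-1$ of these values in increasing order and give her rivals the even-numbered ones. She can then reach every rank by changing only her own score. ∎

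The negative results use these ranking-only steps.

**Lemma 4.** *Every step of a ranking-only implementation has the following properties.*

*(a) Rank $m$ never gets slot $j$ if $D_{m,j}=0$. It is always in the top $k$ slots if $C_{m,k}=1$.*

*(b) Suppose $C_{m,k}=C_{m',k}$, and fix the order of a bidder's rivals. She is in the top $k$ slots at rank $m$ if and only if she is at rank $m'$.*

*Proof.* Part (a) holds because the weights are positive. In (b), monotonicity gives the difference of the two indicators the same weak sign in every step, and its average is zero. ∎

The next lemma drives both impossibility proofs.

**Lemma 5.** *Let $\varphi$ be a 0–1 function on the ordered pairs of distinct elements of a three-element set. Suppose that*
$$\varphi(yz)+\varphi(xz)+\varphi(xy)=1$$
*for every ordering $xyz$. Then $\varphi(xy)=\varphi(yx)$ for every pair.*

*Proof.* Suppose $\varphi(xy)=1$. The orderings $xyz$ and $zxy$ show that $\varphi$ vanishes on all four pairs containing $z$. The ordering $yxz$ then gives $\varphi(yx)=1$. ∎

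**The parity rule:** Consider $r$ bidders, $r$ slots and a bit $\varepsilon$. Let $\operatorname{inv}$ count the pairs of these bidders that are ranked opposite to their names. The bidder of rank $a$ *sinks* if $a+\operatorname{inv}+\varepsilon$ is even, and then gets slot $\min\{a+1,r\}$. Otherwise she *rises* and gets slot $\max\{a-1,1\}$.

**Lemma 6.** *The parity rule is a valid assignment. Whether a bidder sinks does not depend on her own rank, so the rule is monotone. Each pair of adjacent ranks is exchanged for exactly one value of $\varepsilon$.*

*Proof.* Sinking and rising alternate along the ranking. The rule therefore exchanges disjoint adjacent pairs and fixes any unpaired end. Changing $\varepsilon$ selects the other adjacent pairs. When a bidder passes one rival, both $a$ and $\operatorname{inv}$ change by one, so their sum keeps its parity. ∎

## 4 Which schedules are stepwise truthful

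Call a schedule *adjacent* if $C_{m,k}=1$ for $m<k$ and $C_{m,k}=0$ for $m>k+1$. Such a schedule only exchanges neighbours.

**Theorem 7.**

*(i) Every adjacent order-preserving schedule is stepwise truthful.*

*(ii) If $K=1$ or $N\le3$, every order-preserving schedule is stepwise truthful.*

*(iii) Let $K\ge2$ and $N\ge4$. Give equal weight to the three assignments that list the top four ranks in the orders*
$$(1,4,2,3),\qquad(2,1,3,4),\qquad(3,1,2,4),$$
*with all other ranks in place and the first $K$ ads shown. This schedule is order-preserving but not stepwise truthful. Every stepwise truthful schedule differs from it by at least $1/240$ in some $C_{m,k}$.*

The example moves no ad by more than two places, so (i) is sharp as well as (ii). The proof also rules out producing the example exactly by an infinite lottery over monotone rules. Thus truthfulness in expectation and universal truthfulness differ even for rank-based auctions with two slots.

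## 5 The cyclic rotation

A step has *named explorers* if its set of explorers depends only on the set $F$. This is a natural requirement when clicks are used to update quality scores. Without it, a bidder can influence which rivals are tested while staying in $F$. A similar separation of exploration from bids is necessary for deterministic truthful single-slot learning, under the assumptions of [4, 8].

A step is *non-bossy* if a bidder who changes her bid, stays in $F$ and keeps her slot changes nobody's slot.

**The mechanism for $L=1$:** In step $s=1,\dots,n$, the member of $F$ with the $s$th smallest name gets slot 1. Everyone else follows in rank order.

**The mechanism for $L=2$:** There is one step for each ordered pair $(\alpha,\beta)$ of distinct elements of $\{1,\dots,n\}$.

- The members of $F$ with the $\alpha$th and $\beta$th smallest names get slots 1 and 2.
- Everyone else is provisionally placed after them in rank order.
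- The bidders ranked strictly between the two explorers are rearranged within their slots by the parity rule. We take $\varepsilon=0$ if $\alpha<\beta$ and $\varepsilon=1$ otherwise.

In both mechanisms the steps have equal weight.

**Theorem 8.** *The schedule $R(n,L)$ has an implementation with named explorers if and only if $L\le2$. More precisely:*

*(i) The mechanisms above implement $R(n,1)$ in $n$ steps and $R(n,2)$ in $n(n-1)$ steps.*

*(ii) If $L\ge3$, no implementation contains even one step with named explorers.*

*(iii) An implementation by non-bossy steps, with or without named explorers, exists if and only if $L=1$.*

For $L\le2$, protection against rebidding therefore adds nothing to the cost of uncertainty of [18]. Exposure, efficiency and revenue per impression equal those of Exp-Laddered, even for non-separable CTRs. Part (iii) explains the odd form of the second mechanism: some bidder must be able to reorder her rivals without changing her own slot.

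## 6 Variations: known position effects and approximate frequencies

Suppose that $c_{i,j}=\gamma_je_i$ and that the position effects $\gamma_j$ are known. Payoffs then depend on the schedule only through the effective CTRs
$$\theta_m=\sum_jD_{m,j}\gamma_j.$$
If the steps may depend on $\gamma$, the obstruction disappears.

**Theorem 9.** *For every $\gamma$ and every $n,L$ as in Section 2, there is a schedule, implemented with named explorers, that has the same effective CTRs as $R(n,L)$. It gives each member of $F$ a share $1/n$ of each of the top $L$ slots.*

If the allocation may not depend on the CTRs, an approximation is still available.

**Theorem 10.** *For every order-preserving schedule there is a stepwise truthful schedule whose cumulative entries $C'$ satisfy, for all $k\le K$,*
$$\sum_m|C'_{m,k}-C_{m,k}|\le\Big(\sum_mC_{m,k}(1-C_{m,k})\Big)^{1/2}\le\sqrt k.$$
*For $R(n,L)$, this gives $\sum_m|\theta'_m-\theta_m|\le\gamma_1\sqrt{5L/4}$ simultaneously for all $\gamma$.*

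## 7 Concluding remarks

A rank-based schedule can be truthful over a phase and yet admit no division into truthful steps. For the rotation of [18] with named explorers, the boundary lies between two and three explore slots.

We have not decided whether $R(n,L)$ with $L\ge3$ can be implemented if every step lets bids within $F$ change the explorers. We also do not know whether the order $\sqrt k$ in Theorem 10 is optimal. Mechanisms that remember earlier bids are outside our model.

## Appendix

**Proof of Lemma 2:** Each rank in $F$ visits each explore slot once, which gives the case $k\le L$.

A non-explorer of rank $m$ with $X$ explorers ranked above her gets slot $L+m-X$. Since $0\le X\le L$, the first and third cases of (1) follow.

Now let $t<m\le t+L$. The windows avoiding $m$ are the intervals of length $L$ in the list $m+1,\dots,n,1,\dots,m-1$. The one starting at place $j\in\{1,\dots,n-L\}$ has
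$$X=\min\{L,\max\{0,\,j+L-1-n+m\}\}.$$
She misses the top $L+t$ slots exactly when $X<m-t$, that is, when $j\le n-L-t$. This gives the second case.

Finally, $\mu_c(m)\le L+t$ holds exactly when $m\le t$, or when $m\le t+L$ and $c\le t$. So the $n$ functions also give (1). ∎

**Proof of Theorem 7:**

*(i)* An adjacent schedule is an affine function of the numbers $p_k=C_{k+1,k}=1-C_{k,k}$. It is order-preserving exactly when every $p_k\le\frac12$. Stepwise truthful schedules form a convex set, so we may assume that every $p_k\in\{0,\frac12\}$.

Put $p_k=0$ for $k>K$, and cut the ranks after each $k$ with $p_k=0$. Run the parity rule within each block, with the two values of $\varepsilon$ equally weighted, and show the first $K$ ads. Lemma 6 gives the correct frequencies and monotonicity within blocks. Moving to a higher block cannot worsen a bidder's slot.

*(ii)* If $K=1$, the single column is nonincreasing. It is therefore a mixture of uniform distributions on the top $m$ ranks. Each of these is implemented by serving the top $m$ bidders in turn, in order of name. If $N\le2$, part (i) applies.

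Let $N=3$ and $K\ge2$. Put $x_m=C_{m,1}$ and $y_m=1-C_{m,2}$. Then $x$ lies in the triangle with vertices
$$(1,0,0),\qquad(\tfrac12,\tfrac12,0),\qquad(\tfrac13,\tfrac13,\tfrac13),$$
and $y$ lies in the triangle with reversed coordinates. The remaining constraints are $x_1+y_1\le1$ and $x_3+y_3\le1$.

If both are tight, then $x_2=y_2=0$ and the schedule is the identity. Every other vertex of the feasible set is thus a vertex of the product of the triangles, or a point where one constraint cuts an edge of that product.

The first constraint removes only the vertex with $x=(1,0,0)$ and $y$ uniform. The second removes its mirror image, obtained by reversing both ranks and slots. This reversal preserves monotonicity. Up to reversal, each vertex is therefore adjacent, or has $y$ uniform and $x$ equal to one of
$$(\tfrac23,\tfrac13,0),\quad(\tfrac12,\tfrac12,0),\quad(\tfrac23,\tfrac16,\tfrac16),\quad(\tfrac13,\tfrac13,\tfrac13).$$

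For these four, give slot 3 to a uniformly chosen name $z$, and choose a uniform priority order on the other two bidders. Order those two by rank, except that the priority is used, respectively:

- never;
- when $z$ is ranked last;
- when $z$ is ranked first;
- always.

This gives the four vectors $x$. As the rank of a bidder other than $z$ runs through $1,2,3$, her slots form a sequence $(1,c,c)$, $(c,c,2)$ or $(c,c,c)$ with $c\in\{1,2\}$. So the rules are monotone.

*(iii)* On the top four ranks, the columns of $3C$ are $(1,1,1,0)$, $(3,1,1,1)$, $(3,3,2,1)$ and $(3,3,3,3)$, as far as they exist. Hence the schedule is order-preserving. Define
$$
\begin{aligned}
\Lambda(C)={}&[C_{1,1}-C_{3,1}]+[C_{2,2}-C_{4,2}]+[C_{2,2}-C_{2,1}]\\
&+[1-C_{1,2}]+\Big[1-\sum_{m\le3}C_{m,1}\Big]+\Big[2-\sum_{m\le4}C_{m,2}\Big].
\end{aligned}
$$
All six brackets vanish on the example.

Take any monotone ranking-only rule. Fix four bidders, keep the others in a fixed order below them, and let $\bar C$ be the cumulative frequencies averaged over the 24 rankings of the four. Each bracket of $\Lambda(\bar C)$ is a nonnegative multiple of $1/24$.

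Suppose that all six vanish. Write $u(xyz)=1$ if the fourth bidder gets slot 1 at rank 2 when her three rivals are ordered $x,y,z$, and $u(xyz)=0$ otherwise. By the first three brackets, $u$ records whether she gets slot 1 at ranks $1,2,3$. It also records whether she gets a top-two slot at ranks $2,3,4$. By the last three brackets, every ranking $abcd$ satisfies
$$u(bcd)+u(acd)+u(abd)=1,\qquad u(acd)+u(abd)+u(abc)=1.$$

Apply Lemma 5 to the first equation with $d$ fixed, and to the second with $a$ fixed. Then $u$ is symmetric in its first two arguments and in its last two. So it depends only on the missing bidder. Every three of the four bidders now contain exactly one with $u=1$. Summing over the four triples makes 4 a multiple of 3, a contradiction.

Thus $\Lambda(\bar C)\ge1/24$. By Lemma 3 and averaging, $\Lambda\ge1/24$ on every stepwise truthful schedule. Collecting terms gives
$$\Lambda(C)=4-2(C_{2,1}+C_{3,1}+C_{1,2}+C_{4,2})+C_{2,2}-C_{3,2}.$$
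The coefficients of the entries have absolute values summing to 10, which gives the distance $1/240$.

Finally, suppose an infinite lottery produces the example. The argument of Lemma 4 shows that almost every rule in it satisfies the six conditions on all profiles of distinct positive integers, since these are countably many. Applying the Ramsey argument to one such rule gives the same contradiction. ∎

**Proof of Theorem 8:**

*(i)* Members of $F$ occupy the first $n$ places, and the others follow in rank order. It therefore suffices to check monotonicity within $F$. Fix a bidder in $F$ and the order of its other $n-1$ members. In a step where she is an explorer, her slot does not depend on her rank.

Let $L=1$, and suppose that the explorer is at place $c$ among her rivals. At rank $m$ she gets slot $m+1$ if $m\le c$, and slot $m$ otherwise. This is $\mu_c(m)$. Each $c$ occurs in one step, as does the constant slot 1.

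Let $L=2$, and suppose that the explorers are at places $p<q$ among her rivals. She gets slot $m+2$ at ranks $m\le p$, and slot $m$ at ranks $m>q$.

At ranks $p<m\le q$ she belongs to the middle group. This group has $q-p$ members and occupies slots $p+2,\dots,q+1$. Its other members and their order do not depend on $m$. By Lemma 6, she either sinks at all these ranks or rises at all of them.

- If she sinks, her slot is $2+\min\{m,q-1\}$. Over all ranks, her slot is then $\mu_{q-1}(m)$.
- If she rises, her slot is $2+\max\{m-2,p\}$. Over all ranks, it is then $\mu_p(m)$.

Both functions are nondecreasing, so the step is monotone. The two steps with these explorers use opposite bits and give one function each. Hence $\mu_c$ occurs $n-1-c$ times through $p=c$, and $c$ times through $q=c+1$. The total is $n-1$. Each explore slot also occurs $n-1$ times. Lemma 2 now gives the frequencies.

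*(ii)* Pass to ranking-only steps by Lemma 3, and suppose that one has named explorers. Fix $F$ and the order of the bidders outside it.

Call two of the explorers $p$ and $s$. Arrange the other $L-2\ge1$ explorers in a fixed block $Q$. Choose three non-explorers in $F$. For orderings $xyz$ of these three, consider the rankings
$$p\,Q\,x\,y\,z\,s\cdots\qquad\text{and}\qquad p\,x\,Q\,y\,z\,s\cdots,$$
where the dots denote a fixed order of the remaining bidders. In both, $y$ has rank $L+1$ and $z$ has rank $L+2$.

By (1) and Lemma 4(b), each of the following depends only on the order of a bidder's rivals:

- the indicator $u$ that she is in the top $L+1$ slots, at any rank $2,\dots,L+1$;
- the indicator $d$ that she misses the top $L+2$ slots, at any rank $3,\dots,L+2$.

Evaluating both at rank 3 gives $u+d\le1$. When writing the order of the rivals, we omit $p$, $s$ and the fixed tail.

By Lemma 4(a), slots $L+1$ and $L+2$ go to two of $x,y,z$. Slot $L+1$ cannot go to $z$, and a bidder of rank 2 cannot miss the top $L+2$ slots.

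In the first ranking all three have rank at least 3, because $Q$ is nonempty. So
$$d(Qyz)+d(Qxz)+d(Qxy)=1.\tag{2}$$
In the second ranking $x$ has rank 2. So
$$u(Qyz)+u(xQz)=1,\qquad d(xQz)+d(xQy)=1.\tag{3}$$

By (2) and Lemma 5, we can label the three bidders $a,b,c$ so that $d(Qbc)=d(Qcb)=1$. Then $u(Qbc)=u(Qcb)=0$. The first equation of (3), for the orderings $abc$ and $acb$, gives $u(aQc)=u(aQb)=1$. Hence $d(aQc)=d(aQb)=0$, which contradicts the second equation of (3).

*(iii)* The mechanism for $L=1$ is non-bossy, since a move within $F$ that keeps the mover's slot keeps the order of the non-explorers.

Conversely, take a ranking-only implementation by non-bossy steps. Fix $F$ and the order outside it. By Lemma 4(b) for $k\le L$, an explorer keeps her slot wherever she moves in $F$. Such a move therefore changes no slot at all.

In each step, the rankings of $F$ thus split into classes with a constant outcome. A class fixes the explorers and the order of the non-explorers, and contains every placement of the explorers. Put the explorers last. Since $C_{1,L+1}=1$, the highest non-explorer has slot $L+1$, and so she has it throughout the class.

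Rank 2 therefore gets slot $L+1$ exactly when rank 1 explores and rank 2 does not. In every class this happens for a fraction
$$\frac{L(n-L)}{n(n-1)}$$
of the rankings. By (1), the fraction must be $1/n$. This gives $(L-1)(n-L-1)=0$, so $L=1$. ∎

**Proof of Theorem 9:** Ranks outside $F$ stay in place. Put $\gamma_n=0$ if $n=K+1$.

Let $S$ choose a uniform ordered $L$-tuple of explorers by name, with the others following in rank order. Its steps are monotone. Let $\eta$ and $\theta$ be the effective CTRs of $S$ and $R(n,L)$ on the top $n$ ranks. Both vectors are nonincreasing, and they have the same sum.

*Comparison of prefix sums.* We claim that
$$\sum_{j\le m}\theta_j\le\sum_{j\le m}\eta_j\qquad(1\le m\le n).\tag{4}$$
It suffices to compare, for each $k\le n$, the expected number of the top $m$ ranks in the top $k$ slots. For $k\le L$ it is $km/n$ in both schedules. For $k>L$ it is $\mathbb E\min\{m,X+k-L\}$, where $X$ counts the explorers among the top $m$ ranks.

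For an $m$-set $A$, let $X_A$ be the size of its intersection with a uniform cyclic window of length $L$. Its mean is $mL/n$. In the rotation, $X=X_I$ with $I=\{1,\dots,m\}$. In $S$, $X$ is distributed as $X_A$ for a uniform $A$.

Fix $A$. As the window slides, $X_A$ changes by at most one. So each value strictly between its minimum $\alpha$ and maximum $\beta$ has probability at least $2/n$. The variable $X_I$ attains the smallest and largest possible intersection sizes, and takes each intermediate value with probability exactly $2/n$.

It follows that
$$G(v)=\Pr[X_A\le v]-\Pr[X_I\le v]$$
is nonpositive for $v<\alpha$, nondecreasing for $\alpha\le v<\beta$, and nonnegative for $v\ge\beta$. The means are equal, so $\sum_vG(v)=0$. All partial sums of $G$ are therefore nonpositive. Equivalently, $\mathbb E(v-X_A)_+\le\mathbb E(v-X_I)_+$ for every integer $v$. Taking $v=m-k+L$ proves (4).

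*Pooling.* We next recall the standard extreme-point argument (cf. [7, 14]). Consider the polytope of nonincreasing vectors with the same sum as $\eta$ and no larger prefix sums. Let $\zeta$ be a vertex, and suppose that $\zeta_k>\zeta_{k+1}$ while the $k$th prefix inequality is strict.

The slack in the prefix inequalities is nonnegative and concave along each maximal constant run of $\zeta$. It is therefore positive inside the two runs that meet at $k$. A small amount can then be moved uniformly from either run to the other without leaving the polytope. This is impossible at a vertex.

Every vertex is thus obtained by averaging $\eta$ over the blocks of a partition of the ranks into intervals. By (4), $\theta$ is a mixture of such vectors.

*Implementation.* Given a partition, choose a uniform priority order on the names in $F$. Sort each block by priority, and run $S$ independently on the resulting list. The effective CTRs are the block averages of $\eta$, and the explorers are named and uniform.

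Fix the priority order and the explorers. Moving within a block does not change the list. Moving to a higher block can only shrink the set of bidders listed before the mover. So each step is monotone, and mixing over partitions completes the proof. ∎

**Proof of Theorem 10:** Give each name $i$ an independent uniform label $U_i\in(0,1)$. At rank $m$, her *target* is the least $k$ with $U_i\le C_{m,k}$, or $K+1$ if there is none. Sort the bidders by target, breaking ties by rank, and show the first $K$.

The labels determine one of finitely many rules, and the resulting frequencies depend only on rank. When a bidder raises her score, her target weakly improves and every rival's target weakly worsens. So each rule is monotone.

Let $Z_k$ count the targets that are at most $k$. These bidders and the occupants of the top $k$ slots are both prefixes of the sorted list. The two sets therefore differ in $|Z_k-k|$ bidders. Since $Z_k$ is a sum of independent indicators with means $C_{m,k}$, and $\mathbb EZ_k=k$,
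$$\sum_m|C'_{m,k}-C_{m,k}|\le\mathbb E|Z_k-k|\le\Big(\sum_mC_{m,k}(1-C_{m,k})\Big)^{1/2}\le\sqrt k.$$

For the rotation, the variance is at most $L$ when $k\le L$, and is zero when $k\ge n$. Otherwise, the middle case of (1) contributes at most $L/4$ and the last case at most $L$. The final claim follows from $\theta_m=\sum_k(\gamma_k-\gamma_{k+1})C_{m,k}$, with $\gamma_{K+1}=0$. ∎
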